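# PoRT: Nonparametric Poisson DAG Learning up to the Exact Threshold of Hidden Confounding via Ratio Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric Poisson DAG can be recovered by equidispersion testing when all causes are observed. A hidden variable removes the equidispersion on which such tests rely. We determine how much hidden variation is compatible with exact recovery. We introduce PoRT, which compares the frequencies of adjacent count configurations. For Lipschitz links bounded away from zero and edges with a positive margin, PoRT recovers the graph almost surely whenever the hidden contribution to the rates has *lighter than Poisson* tails. Every pair of nodes may be confounded, the count families may be unknown, and the sample may carry bounded selection bias. The threshold is exact: with Poisson tails of arbitrarily small scale, opposite graphs can generate the same law. We also determine the cost of confounding. For margin $\beta$ and hidden tails $\exp(-t^\theta)$, the minimax sample size is $\exp\{\beta^{-\theta/(\theta-1)+o(1)}\}$. For bounded rates, $p$ nodes and in-degree $d$, it is $(d/\beta)^{\Theta(d/\beta)}\log(p/\alpha)$ at error level $\alpha$, and false edges can be controlled at every sample size.

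## 1 Introduction

Counts of transcripts, spikes, infections and claims usually share causes that nobody has recorded. Cell state moves many genes together, and exposure moves many claim counts together. A method for causal discovery from counts therefore has to separate direct effects from shared hidden variation.

Poisson DAG models (Park & Raskutti, 2015) are identifiable because a node is equidispersed given its parents and overdispersed when one is left out. PoET (Anonymous, 2026) turns this fact into a sequence of tests. Its main result, Theorem 4 there, shows that $\mathbb P(\widehat G=G)\to1$ for a fixed, fully observed, non-degenerate Poisson DAG. It assumes Lipschitz links bounded away from zero, and Lipschitz conditional means in every test used.

However, an arbitrarily weak hidden variable acting on all nodes makes every node overdispersed, so no first layer exists. Theorem 5 of that paper shows that PoET flags misspecified nodes and their descendants, but it recovers none of their incoming edges. This leaves open whether those edges can be learned, under how much hidden variation, and from how many observations.

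We answer these questions with PoRT (Poisson DAG Learning via Ratio Testing). Appendix A.1 relates the following contributions to earlier work.

- *From detection to recovery.* PoRT is strongly consistent on a class that contains every model of the PoET consistency theorem. The class also allows hidden confounding, unknown count families and bounded selection bias (Theorem 3).
- *An exact threshold.* Recovery holds for all hidden tails lighter than Poisson. Identifiability fails for Poisson tails of every positive scale (Theorem 4).
- *The cost of hidden tails.* We find the minimax exponent for each Weibull-type tail with exponent $\theta>1$ (Theorem 5).
- *Graph-level error control.* For sparse graphs with bounded rates, we control the probability of any false edge and give sample-size bounds that match up to a constant in the exponent (Theorem 6).

## 2 Preliminaries

### 2.1 Graph notation

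Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$ with parent sets $\mathrm{Pa}(j)$. A *cell* is a point $x\in\mathbb N_0^p$. We write $|x|=\sum_i x_i$, $e_k$ for the $k$th unit vector, $\mathrm{Poi}(m;\lambda)=e^{-\lambda}\lambda^m/m!$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

### 2.2 Confounded Poisson DAG models

Each observation has its own hidden variable $H$, with an unknown law on an arbitrary space. The counts have probability mass function

$$
P(x)=\mathbb E\prod_{j\in V}f_j(x,H),\qquad f_j(x,h)=w_j(x_j)\,\lambda_j(x,h)^{x_j}e^{-\psi_j(x,h)}. \tag{1}
$$

The unknown link $\lambda_j(x,h)>0$ depends on $x$ only through $x_{\mathrm{Pa}(j)}$. The weights $w_j(m)>0$ are also unknown, with $w_j(0)=1$. The normalizer $\psi_j=\log\sum_m w_j(m)\lambda_j^m$ is therefore nonnegative. The *Poisson mechanism* has $w_j(m)=1/m!$ and $\psi_j=\lambda_j$. Other weights give the negative binomial and Conway–Maxwell–Poisson families.

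An edge $k\to j$ has a *witness* $u\in\mathbb N_0^p$ with *margin* $\beta\in(0,1]$ if the cells $u$ and $u+e_k$ can be labeled $u^-$ and $u^+$, in some order, so that

$$
\lambda_j(u^+,h)\ge\lambda_j(u^-,h)+\beta\quad\text{for every }h. \tag{2}
$$

We always take $u_j=0$, since $\lambda_j$ ignores that coordinate. A model is *non-degenerate* if every edge has a witness. The condition involves one pair of cells per edge, so links need not be monotone.

A strict inequality without a margin would not be enough. Let $X_1,X_2$ be independent $\mathrm{Poisson}(U)$ given $U\sim\mathrm{Unif}[1,2]$, a model with no edge. Let $\xi_m$ be the quantile function of $U$ given $X_1=m$. The links $\lambda_1=U$ and $\lambda_2=\xi_{x_1}(U')$, with $U'$ independent and uniform on $(0,1)$, give the same law. Yet $\xi_1>\xi_0$ everywhere, by strict likelihood-ratio ordering.

The data are $n$ independent draws from a law $Q$. Without selection bias, $Q=P$.

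## 3 PoRT: Ratio-Based Poisson DAG Learning

### 3.1 Edgewise learning from adjacent cells

For an integer $y\ge3$, consider cells in which only the target $j$ can be large:

$$
\mathcal C_j(y)=\{x:\ x_j\le y,\ \ x_i\le\log\log y\text{ for all }i\ne j\}.
$$

For $k\ne j$, define

$$
R_{kj}(y)=\max_{x\in\mathcal C_j(y)}\max\left\{\frac{Q(x+e_k)}{Q(x)},\frac{Q(x)}{Q(x+e_k)}\right\}. \tag{3}
$$

We will show that confounding, selection and a reverse edge together keep this ratio below $y^3$, whereas an edge $k\to j$ pushes it above $y^5$.

**Algorithm 1: PoRT at level $y$.**

1. Count the number $N(x)$ of observations in each cell.
2. Compute $\widehat R_{kj}(y)$ by replacing $Q(\cdot)$ with $1+N(\cdot)$ in (3).
3. Return the graph $\widehat G$ that contains $k\to j$ exactly when $\widehat R_{kj}(y)>y^4$.

### 3.2 Local search for sparse graphs

A second version is designed for Poisson rates in $[1/K,K]$ and in-degree at most $d$. Given $K,M,d,\beta$ and a level $\alpha\in(0,1)$, put

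$$
\Gamma=(e^KK^MM!)^{2d},\qquad y=\left\lceil\frac K\beta\{K+\log(40\Gamma^2)\}\right\rceil,\qquad \ell=\log\frac{2p\{p(M+1)\}^{2d}}{\alpha}. \tag{4}
$$

Let $N_{j,A}(u)$ count the observations with $X_j=y$ and $X_A=u$.

**Algorithm 2: Sparse PoRT.** For each node $j$:

1. Consider all $S\subseteq V\setminus\{j\}$ with $|S|\le d$.
2. Reject $S$ if there are a set $A$ with $S\subseteq A\subseteq V\setminus\{j\}$ and $|A|\le2d$, and vectors $u,u'\in\{0,\dots,M\}^A$ that agree on $S$, such that
$$N_{j,A}(u)>5\Gamma\{N_{j,A}(u')+\ell\}.$$
3. Return as parents the intersection of the sets not rejected, or $\emptyset$ if all are rejected.

For fixed $M$, this takes $np^{O(d)}$ operations.

## 4 Theory

We start with the population ratios, then turn to consistency and its threshold, and end with sample complexity. Appendix A.2 contains the proofs.

### 4.1 Local ratio guarantees

**Assumption 1 (Regularity).** There are a constant $K\ge1$ and a random variable $B=B(H)\ge1$ such that, for all $j,k,x,h,m$:

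1. $\lambda_j(x,h)\ge1/K$, and each of $\lambda_j$ and $\psi_j$ changes by at most $K$ when $x$ is replaced by $x+e_k$.
2. $\lambda_j(0,h)\le B(h)$ and $\psi_j(0,h)\le B(h)$, where $\|B\|_q\le Kq$ for all $q\ge1$.
3. $|\log w_j(m)|\le Km\log(1+m)$.
4. $1/K\le Q(x)/P(x)\le K$.

Part 3 holds for all three families named in Section 2.2. Part 4 allows units to be retained with any probability that depends on $(X,H)$ and is at least $1/K$.

**Lemma 2 (Separation of cell ratios).** *Under Assumption 1 there are constants $C$ and $y_0$, depending only on $(p,K)$, such that the following hold for all integers $y\ge y_0$ and all $k\neq j$.*

*(i) For $x\in\mathcal C_j(y)$, both $Q(x)$ and $Q(x+e_k)$ are at least $e^{-Cy\log y}$.*

*(ii) If $k\notin\mathrm{Pa}(j)$, then $R_{kj}(y)\le y^3$.*

*(iii) Suppose $k\to j$ has a witness $u\in\mathcal C_j(y)$ with margin $\beta$. There is $c=c(p,K,|u|)>0$ such that*

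$$
\|B\|_y<\frac{c\beta y}{\log y}\quad\Longrightarrow\quad R_{kj}(y)>y^5 .
$$

### 4.2 Consistency of PoRT and its threshold

Part (iii) suggests measuring hidden variation by the index

$$
\sigma(B)=\limsup_{q\to\infty}\frac{\log q}{q}\,\|B\|_q .
$$

The moments of a $\mathrm{Poisson}(1)$ variable are the Bell numbers, whose $q$th roots are asymptotic to $q/(e\log q)$ (de Bruijn, 1958). Every positive multiple of this variable therefore has a finite, positive index. We call $B$ *lighter than Poisson* when $\sigma(B)=0$.

**Theorem 3 (Consistency under hidden confounding).** *Consider a non-degenerate model (1) that satisfies Assumption 1 with $\sigma(B)=0$. Run Algorithm 1 at level $y_n=\max\{3,\lfloor\sqrt{\log n}\rfloor\}$. For every $\eta\in(0,1)$ and all sufficiently large $n$,*

$$
\mathbb P(\widehat G\ne G)\le\exp(-n^{1-\eta}).
$$

*Consequently, almost surely $\widehat G=G$ for all large $n$, and $Q$ determines $G$ within this class.*

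The procedure uses no information about $K$, $B$, the weights or the margins.

Theorem 3 covers every model in Theorem 4 of Anonymous (2026). Take $H$ and $B$ constant, Poisson mechanisms, and $Q=P$. That paper's non-degeneracy condition, applied to the set $\mathrm{Pa}(j)\setminus\{k\}$, forces the link of $j$ to vary with $x_k$, which supplies a witness. Its additional condition on conditional means is not needed here.

The theorem also covers the following models. In each, $\mu_j$ is Lipschitz, bounded away from zero, and varies with each parent. The coordinates of $U=(U_1,\dots,U_p)$ may be arbitrarily dependent.

- Poisson rates $\mu_j(x)+U_j$, with $U_j\ge0$ lighter than Poisson. For instance, $U_j$ may be any nonnegative function of a hidden Poisson count that is $o(t)$ as its argument $t\to\infty$.
- Poisson or negative binomial means $U_j\mu_j(x)$, with $U$ in an unknown compact subset of $(0,\infty)^p$. For a negative binomial with unknown size $r$ and mean $\mu$, take $\lambda=\mu/(r+\mu)$ and $\psi=r\log(1+\mu/r)$.

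No positive bound on the index can replace $\sigma(B)=0$.

**Theorem 4 (The threshold is exact).** *For every $\sigma>0$ there are two non-degenerate models with Poisson mechanisms, one with graph $1\to2$ and one with graph $2\to1$, that have the same law $P$. Both satisfy Assumption 1 with $Q=P$ and $\sigma(B)\le\sigma$.*

### 4.3 Sample complexity and error control

From now on, mechanisms are Poisson, $Q=P$, and a constant $K\ge13$ and an integer $M\ge1$ are fixed. A model is *$\beta$-separated* if every edge satisfies (2) for some witness with $u^\pm\in\{0,\dots,M\}^p$. Let $n^*(\mathcal P,\alpha)$ be the least $n$ at which some estimator has $\mathbb P(\widehat G\ne G)\le\alpha$ for every model in $\mathcal P$.

**Theorem 5 (Minimax exponent).** *Fix $p\ge2$ and $\theta>1$. Let $\mathcal P_\theta(\beta)$ consist of the $\beta$-separated models that satisfy Assumption 1 with constant $K$ and $\|B\|_q\le Kq^{1/\theta}$ for all $q\ge1$. As $\beta\to0$,*

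$$
\log n^*(\mathcal P_\theta(\beta),1/4)=\beta^{-\theta/(\theta-1)+o(1)} .
$$

*Algorithm 1 attains this rate at a level chosen from $(\beta,\theta)$.*

Sub-Gaussian hidden variation thus has exponent $2$, and the exponent diverges as $\theta\downarrow1$.

**Theorem 6 (Sparse graphs with bounded rates).** *Consider models with in-degree at most $d\ge1$, all rates in $[1/K,K]$, and otherwise arbitrary $H$. Let $\mathcal P(p,d,\beta)$ consist of those that are $\beta$-separated.*

*(i) For every such model, separated or not, and every $n$, Algorithm 2 returns an edge set with $\mathbb P(\widehat E\subseteq E)\ge1-\alpha$.*

*(ii) There are $c,C,s_0>0$, depending only on $(K,M)$, such that for $s=d/\beta\ge s_0$, $p\ge d+1$ and $\alpha\le1/8$,*

$$
s^{cs}\log(p/\alpha)\ \le\ n^*(\mathcal P(p,d,\beta),\alpha)\ \le\ s^{Cs}\log(p/\alpha).
$$

*Algorithm 2 attains the upper bound.*

Part (i) controls reversed and spurious edges simultaneously. By part (ii), $O(\log p)$ observations suffice for fixed $d$ and $\beta$, even when all $p$ nodes are confounded.

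## 5 Conclusion and Future Work

Exact recovery of a nonparametric Poisson DAG survives hidden variation up to, but not including, Poisson tails. It is expensive for weak edges, and Theorems 5 and 6 show that no estimator avoids this expense in the worst case.

Our results are theoretical. The thresholds are conservative, we report no experiments, and we do not claim that PoRT is more accurate than PoET at practical sample sizes. PoRT also gives no warning when its own assumptions fail. The example behind Theorem 4 is not additive in the hidden variable, so additive confounding may tolerate heavier tails. Hidden mediators and families with finite support also remain to be treated.

## AI Use Statement

This paper, including its proofs, was written by an AI system.

## A Appendix

### A.1 Comparison with Related Work

Table 1 lists the closest results on count DAGs. The paragraphs after it credit the ideas we use.

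Table 1: Position of PoRT.

| Related work | What it provides | What PoRT adds |
|---|---|---|
| Anonymous (2026) | Consistency without hidden variables, and detection of violations | Recovery under confounding, and finite-sample control of false edges |
| Park & Raskutti (2015; 2018), Park & Park (2019), Deng et al. (2026) | Sample-size guarantees for fully observed models | Upper and lower bounds under confounding |
| Song et al. (2026) | Recovery with unknown families and nonlinear canonical parameters, without hidden variables | Hidden variables and selection, for the families and links of Assumption 1 |
| Qiao et al. (2026) | Identifiability conditions for confounded branching models | Nonparametric links, and an exact tail threshold for the whole graph |
| Zhang & Li (2026) | Recovery of a confounded latent linear DAG, given an intervention on each node | Purely observational recovery, in a model on the counts themselves |

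**Large ratios as evidence against confounding.** The principle that limited confounding cannot explain a large enough probability ratio is due to Cornfield et al. (1959) and underlies sensitivity analysis (Rosenbaum, 2002). D'Haultfœuille & Maurel (2013) and Qiu et al. (2026) use extreme outcomes or unbounded density ratios to overcome selection. Gnecco et al. (2021) and Bodik & Thams (2026) use heavy tails to handle confounding. PoRT builds on this principle. To our knowledge, the Poisson threshold and the minimax rates are new.

**Count ratios.** Song et al. (2026) also work with adjacent probability ratios and unknown base weights, through a curvature criterion. The recursion in our proof of Lemma 2 is an inequality version of the formula of Robbins (1956). The example in Theorem 4 perturbs a bivariate form of the type A distribution of Neyman (1939).

**Error control and lower bounds.** Intersecting the unrejected parent sets follows Peters et al. (2016). Matching moments to make Poisson mixtures close is a standard lower-bound device (Wu & Yang, 2016).

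### A.2 Proofs

#### A.2.1 Proof of Lemma 2

Write $F=\prod_i f_i$. Constants depend only on $(p,K)$ unless stated otherwise. Take $y$ large enough that $|x|+1\le2y$ on $\mathcal C_j(y)$.

**Step 1: cell probabilities and truncation.** Markov's inequality gives $\mathbb P(B\le2K)\ge1/2$. On that event,

$$
\log f_i(x,H)\ge-Kx_i\log(1+x_i)-x_i\log K-2K-K|x|. \tag{5}
$$

Let $\Omega=\{B\le eKy^2\}$ and $\widetilde P(x)=\mathbb E[F(x,H)\mathbf 1_\Omega]$. By (5), $\widetilde P(x)\ge e^{-C'y\log y}$ whenever $|x|\le2y$. Since $Q\ge\widetilde P/K$, part (i) follows.

Markov's inequality with moment order $y^2$ gives $\mathbb P(\Omega^c)\le e^{-y^2}$. Because $F\le1$, we have $\widetilde P\le P\le2\widetilde P$ on these cells for large $y$. Hence a ratio of two values of $Q$ and the corresponding ratio for $\widetilde P$ differ by a factor of at most $2K^2\le y^{1/2}$.

**Step 2: moving one coordinate.** Assumption 1 shows that $\log\lambda_i$ changes by at most $K^2$ in one step. Thus, for $i\ne k$ and all $x,h$,

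$$
\left|\log\frac{f_i(x+e_k,h)}{f_i(x,h)}\right|\le K^2x_i+K. \tag{6}
$$

Let $x\in\mathcal C_j(y)$ and work on $\Omega$. By (6), the factors $i\notin\{j,k\}$ contribute $O(\log\log y)$ to $\log\{F(x+e_k,H)/F(x,H)\}$. The factor $i=k$ contributes

$$
\log\frac{w_k(x_k+1)}{w_k(x_k)}+\log\lambda_k(x,H).
$$

The first term is $O\{(\log\log y)^2\}$. The second is at most $2\log y+O(1)$ in absolute value, because $1/K\le\lambda_k\le eKy^2+2Ky$. The change in $\psi_j$ is at most $K$. For large $y$ we conclude that, on $\Omega$,

$$
\left|\log\frac{F(x+e_k,H)}{F(x,H)}-x_j\log\frac{\lambda_j(x+e_k,H)}{\lambda_j(x,H)}\right|\le\tfrac52\log y. \tag{7}
$$

If $k\notin\mathrm{Pa}(j)$, the second term in (7) is zero. Integrating over $\Omega$ and applying Step 1 gives $R_{kj}(y)\le y^3$, which is part (ii).

**Step 3: small ratios force a large hidden rate.** Let $u$ be a witness for $k\to j$, and suppose $R_{kj}(y)\le y^5$. For $0\le m\le y$, put

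$$
\Lambda=\lambda_j(u^-,H),\qquad F_m=F(u^-+me_j,H)\mathbf 1_\Omega,\qquad P_m=\mathbb EF_m .
$$

Let $\mathbb E_m$ denote expectation after reweighting the law of $H$ by $F_m/P_m$. By (2), (7) and Step 1,

$$
y^{-5/2}P_m\,\mathbb E_m(1+\beta/\Lambda)^m\le\widetilde P(u^++me_j)\le y^{11/2}P_m .
$$

Since $\beta\le1\le K\Lambda$, we have $\log(1+\beta/\Lambda)\ge\beta/(\Lambda+\beta)\ge\beta/(2K\Lambda)$. Jensen's inequality now gives

$$
\mathbb E_m\Lambda^{-1}\le\frac{16K\log y}{\beta m},\qquad1\le m\le y. \tag{8}
$$

**Step 4: a recursion across levels.** Apply (6), with $j$ as the moving coordinate, to every factor $i\ne j$. With $D=\exp\{K^2(|u|+1)+pK\}$, this gives

$$
\frac{F_{m-1}}{w_j(m-1)}\le\frac D\Lambda\,\frac{F_m}{w_j(m)} .
$$

Take expectations, use (8), and multiply over $m=1,\dots,y$:

$$
P_0\le\frac1{y!}\left(\frac{16KD\log y}{\beta}\right)^y\frac{P_y}{w_j(y)} .
$$

Since $\psi_j\ge0$ and all other factors are at most one, $P_y\le w_j(y)\mathbb E\Lambda^y$. The unknown weight therefore cancels. Using $y!\ge(y/e)^y$, we get

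$$
P_0^{1/y}\le\frac{16eKD\log y}{\beta y}\,\|\Lambda\|_y .
$$

By (5), $P_0\ge c_0$ for some $c_0=c_0(p,K,|u|)\in(0,1]$, so $P_0^{1/y}\ge c_0$. Also $\Lambda\le\{1+K(|u|+1)\}B$. Hence $\|B\|_y\ge c\beta y/\log y$ for some $c=c(p,K,|u|)>0$. This is the contrapositive of part (iii). ∎

#### A.2.2 Proof of Theorem 3

Algorithm 1 uses at most $p^2(y+1)^p$ cells. Suppose $y\ge\max\{y_0,5\}$ and $ne^{-Cy\log y}\ge2$. For each of these cells, Chernoff's inequality and Lemma 2(i) give

$$
\mathbb P\{|N(x)-nQ(x)|>nQ(x)/2\}\le2\exp(-ne^{-Cy\log y}/12).
$$

If none of these events occurs, then $\{1+N(x)\}/\{nQ(x)\}\in[1/2,2]$ for all cells used. Thus $\widehat R_{kj}/R_{kj}\in[1/4,4]$ for all pairs.

Suppose also that the hypotheses of Lemma 2(iii), including the moment inequality, hold for every edge. Then nonedges have $\widehat R_{kj}\le4y^3<y^4$, and edges have $\widehat R_{kj}>y^5/4>y^4$. Under these conditions,

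$$
\mathbb P(\widehat G\ne G)\le2p^2(y+1)^p\exp(-ne^{-Cy\log y}/12). \tag{9}
$$

There are finitely many edges, each with a fixed witness, and $\sigma(B)=0$. The hypotheses of Lemma 2(iii) therefore hold for all large $y$. At $y=y_n$ we have $e^{Cy\log y}=n^{o(1)}$, so (9) gives the stated bound. The bound is summable, and the Borel–Cantelli lemma gives almost sure recovery. The same estimator is consistent for every model in the class, so two models with the same $Q$ have the same graph. ∎

#### A.2.3 Proof of Theorem 4

We may assume $\sigma\le1$. It suffices to construct a model with graph $1\to2$ whose law is symmetric, since exchanging the coordinates then gives the second model. In this proof $x$ and $z$ are scalar counts, and $\bar\nu(m)=\nu([m,\infty))$ for a law $\nu$.

**Step 1: a symmetric law.** Let $g_t(x)=\mathrm{Poi}(x;\sigma t)$. For a small $\delta\in(0,1/2)$, set

$$
a(x)=\frac{(\sigma\delta)^x}{x!}=e^{\sigma\delta}g_\delta(x),\qquad r(x)=\frac{\sigma^x(2^{x-1}-2)}{x!}=\tfrac12e^{2\sigma}g_2(x)-2e^\sigma g_1(x).
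$$

The function $v=a+\delta r$ is nonnegative, with $v(0)=1-3\delta/2$ and $v(1)=0$. Define

$$
P(x,z)\propto\sum_{m\ge1}\frac{g_m(x)g_m(z)}{m!}+2\{a(x)a(z)+\delta r(x)a(z)+\delta a(x)r(z)\}.
$$

The right side is symmetric and summable. It equals $\sum_t\omega_x(t)g_t(z)$ over $t\in\{\delta,1,2,\dots\}$, where

$$
\begin{aligned}
\omega_x(\delta)&=2e^{\sigma\delta}v(x),&\omega_x(1)&=g_1(x)-4\delta e^\sigma a(x),\\
\omega_x(2)&=\tfrac12g_2(x)+\delta e^{2\sigma}a(x),\quad&\omega_x(m)&=g_m(x)/m!\quad(m\ge3).
\end{aligned}
$$

Since $a\le e^\sigma g_1$, these weights are nonnegative once $4\delta e^{2\sigma}\le1$. So $P$ is a probability law.

Let $\nu_x$ be $\omega_x$ normalized, with quantile function $\xi_x$. Let $\nu_*$ be $\sum_x\omega_x$ normalized. The second marginal of $P$ is $\sum_t\nu_*(t)g_t$, and by symmetry so is the first. Take independent $T\sim\nu_*$ and $U\sim\mathrm{Unif}(0,1)$, and put

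$$
H=(T,U),\qquad\lambda_1=\sigma T,\qquad\lambda_2=\sigma\xi_{x_1}(U).
$$

This model generates $P$, and its rates are at least $\sigma\delta$. Both $\nu_*(m)$ and $\nu_0(m)$ are $O(1/m!)$. The Bell-number asymptotics therefore give $\sigma(B)\le\sigma/e$ for $B=\max\{1,\sigma T,\sigma\xi_0(U)\}$. It remains to check the margin and the Lipschitz bound.

**Step 2: the step from $x=0$ to $x=1$.** Let $\mu=e^{-\sigma}$ and $S(m)=\sum_{i\ge m}\mu^i/i!$. Only three weights depend on $\delta$. Hence, as $\delta\to0$, uniformly over integers $m\ge1$,

$$
\bar\nu_0(m)=\{1+o(1)\}\frac{S(m)}{e^\mu+1},\qquad\bar\nu_1(m+1)=\{1+o(1)\}\frac{S(m)}{e^\mu}.
$$

For small $\delta$ it follows that

$$
\bar\nu_0(m)\le\bar\nu_1(m+1)\le2\bar\nu_0(m),\qquad m\ge1 .
$$

The left inequality and $\nu_1(\delta)=0$ give $\xi_1\ge\xi_0+1/2$. Thus the edge has margin $\sigma/2$.

For $m\ge3$ we have $\bar\nu_0(m+1)\le\bar\nu_0(m)/2$, so the right inequality gives $\bar\nu_1(m+2)\le\bar\nu_0(m)$. Hence $\xi_1\le\xi_0+4$.

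**Step 3: the remaining steps.** For $x\ge1$, let $\pi_x$ be the law on $m\ge1$ with

$$
\pi_x(m)\propto g_m(x)/m!\propto m^x\mu^m/m!.
$$

Both $\pi_{x+1}(m)/\pi_x(m)\propto m$ and $\pi_x(m-1)/\pi_{x+1}(m)\propto(1-1/m)^x$ increase in $m$. Likelihood-ratio order implies stochastic order, so $\pi_{x+1}$ lies between $\pi_x$ and its shift by one. Their quantile functions thus differ by at most one.

For $x\ge1$, both $v(x)$ and $\delta a(x)$ are at most $\delta e^{2\sigma}g_2(x)$. Comparing normalizing constants, for $\delta$ small enough and independent of $x$, we obtain

$$
\bar\nu_x(m)=\rho_x\bar\pi_x(m)\quad(m\ge3),\qquad|\rho_x-1|\le\pi_x(2).
$$

The law $\pi_x$ is log-concave, so its hazard rate is nondecreasing. Therefore $\bar\pi_x(m+1)\le\{1-\pi_x(2)\}\bar\pi_x(m)$ for $m\ge2$. Combining these facts gives

$$
\bar\pi_x(m+1)\le\bar\nu_x(m)\le\bar\pi_x(m-1),\qquad m\ge3 .
$$

The quantile functions of $\nu_x$ and $\pi_x$ therefore differ by at most $3$, and $|\xi_{x+1}-\xi_x|\le7$. Assumption 1 now holds for a sufficiently large $K$. ∎

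#### A.2.4 Proof of Theorem 5

**Step 1: upper bound.** Fix $\eta>0$ and let $y=\lceil\beta^{-\theta/(\theta-1)-\eta}\rceil$. For small $\beta$, we have $\log\log y\ge M$ and $Ky^{1/\theta}<c\beta y/\log y$, where $c$ is the smallest constant in Lemma 2(iii) over $|u|\le pM$. So (9) applies to the whole class. At $n=\lceil e^{2Cy\log y}\rceil$ its right side tends to zero. Thus $\log n^*\le\beta^{-\theta/(\theta-1)-2\eta}$ for small $\beta$.

**Step 2: a symmetric law with rates at least one.** Let $\varepsilon=9\beta\le1$, and let $Z_1,Z_2$ be independent standard exponentials. For scalar $x$, put

$$
a(x)=\mathrm{Poi}(x;1),\qquad b(x)=\mathbb E\,\mathrm{Poi}(x;2+\varepsilon Z_1).
$$

The ratio $b(x)/a(x)=\mathbb E[(2+\varepsilon Z_1)^xe^{-1-\varepsilon Z_1}]$ at least doubles with each step in $x$. Its value at zero is $\kappa=1/\{e(1+\varepsilon)\}$. Hence

$$
P(x,z)=\frac{\{b(x)-\kappa a(x)\}a(z)+\{a(x)+b(x)\}b(z)}{3-\kappa}
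$$

is a symmetric probability law, with marginal $\{(1-\kappa)a+2b\}/(3-\kappa)$. Its conditional law given $X_1=x$ is $\gamma_xa+(1-\gamma_x)b$, where

$$
\gamma_x=\frac{b(x)-\kappa a(x)}{(1-\kappa)a(x)+2b(x)}\in[0,\tfrac12),\qquad\gamma_0=0,\qquad\gamma_1\ge\frac{\kappa}{1+3\kappa}\ge\frac19 .
$$

Let $t_x=-\log(1-\gamma_x)\in[0,\log2)$. Using an independent hidden coin, set $\lambda_1=1$ with probability $(1-\kappa)/(3-\kappa)$, and $\lambda_1=2+\varepsilon Z_1$ otherwise. Set

$$
\lambda_2(x)=\begin{cases}1,&Z_2<t_x,\\2+\varepsilon(Z_2-t_x),&Z_2\ge t_x.\end{cases}
$$

By memorylessness, this model generates $P$. For every value of $Z_2\ge0$, we have $\lambda_2(0)-\lambda_2(1)\ge\varepsilon t_1\ge\beta$ and $0\le2+\varepsilon Z_2-\lambda_2(x)\le2$. So the model is $\beta$-separated, with Lipschitz constant $2$.

**Step 3: truncation.** Replace each $Z_i$ by $\bar Z_i=\min(Z_i,t_*)$, where $t_*=\varepsilon^{-\theta/(\theta-1)}$. The pointwise bounds of Step 2 still hold. Put $\bar Z=\max(\bar Z_1,\bar Z_2)$ and $B=2+\varepsilon\bar Z$. Since $\varepsilon\bar Z\le\bar Z^{1/\theta}$,

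$$
\|B\|_q\le2+(2q)^{1/\theta}\le4q^{1/\theta}.
$$

Add $p-2$ isolated $\mathrm{Poisson}(1)$ nodes. The truncated model and its mirror image then belong to $\mathcal P_\theta(\beta)$ and have different graphs. Each is within total variation $2e^{-t_*}$ of the symmetric law. An estimator with error at most $1/4$ under both must have $4ne^{-t_*}\ge1/2$. Hence

$$
\log n^*\ge(9\beta)^{-\theta/(\theta-1)}-\log8 .\qquad∎
$$

#### A.2.5 Proof of Theorem 6: error control and upper bound

Use the constants in (4), and write $P_{j,A}(u)=\mathbb P(X_j=y,X_A=u)$.

**Step 1: a local comparison.** Let $\mathrm{Pa}(j)\subseteq A\subseteq V\setminus\{j\}$, $|A|\le2d$ and $u\in\{0,\dots,M\}^A$. Put $g(u)=\mathbb E\,\mathrm{Poi}\{y;\lambda_j(u,H)\}$.

Fix $H$ and sum the product in (1) over the coordinates outside $A\cup\{j\}$. The factor $f_j$ is constant in this sum. The product $\prod_{i\in A}f_i$ always lies in $[\Gamma^{-1},1]$. The product of the remaining factors sums to one, as summation in reverse topological order shows. Therefore

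$$
\Gamma^{-1}g(u)\le P_{j,A}(u)\le g(u). \tag{10}
$$

**Step 2: simultaneous concentration.** A binomial variable $N$ with mean $\mu$ satisfies $\mathbb Ee^N\le e^{2\mu}$ and $\mathbb Ee^{-N}\le e^{-\mu/2}$. The algorithm uses at most $p\{p(M+1)\}^{2d}$ triples $(j,A,u)$. By Markov's inequality and a union bound, with probability at least $1-\alpha$ all of them satisfy

$$
\tfrac12nP_{j,A}(u)-\ell\le N_{j,A}(u)\le2nP_{j,A}(u)+\ell .
$$

We work on this event and drop the subscripts $j,A$.

**Step 3: no false edges.** Take $S=\mathrm{Pa}(j)$. If $u$ and $u'$ agree on $S$, then $g(u)=g(u')$, and (10) gives $P(u)\le\Gamma P(u')$. Hence

$$
N(u)\le2\Gamma nP(u')+\ell\le4\Gamma\{N(u')+\ell\}+\ell\le5\Gamma\{N(u')+\ell\}.
$$

The true parent set is not rejected, so it contains the returned intersection. This proves part (i).

**Step 4: no missed edges.** Suppose $S$ omits a parent $k$. Take $A=S\cup\mathrm{Pa}(j)$, and restrict the witness cells $u^\pm$ to $A$. They agree on $S$. By (2) and the choice of $y$,

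$$
g(u^+)\ge e^{y\beta/K-K}g(u^-)\ge40\Gamma^2g(u^-).
$$

By (10), $P(u^+)\ge40\Gamma P(u^-)$. If $nP(u^+)\ge45\Gamma\ell$, then

$$
5\Gamma\{N(u^-)+\ell\}\le\tfrac14nP(u^+)+10\Gamma\ell<\tfrac12nP(u^+)-\ell\le N(u^+),
$$

and $S$ is rejected. Moreover, $P(u^+)\ge\Gamma^{-1}e^{-K}K^{-y}/y!$. Thus $\widehat G=G$ as soon as $n\ge45\Gamma^2e^KK^yy!\,\ell$.

Finally, $\log\Gamma=O(d)$, $y=O(s)$, $\ell=O\{d\log(p/\alpha)\}$ and $d\le s$. The required sample size is therefore at most $s^{Cs}\log(p/\alpha)$ for $s\ge2$. ∎

#### A.2.6 Proof of Theorem 6: lower bound

We construct two nearly indistinguishable models on a block of $d+1$ nodes. The block consists of $k$, $j$, and a set $S$ of size $d-1$. When $S$ is empty, the condition $x_S=0$ is always true.

**Step 1: confounding that imitates a shift.** Let $\zeta\in\{0,1\}$ be hidden. In both models, put

$$
\lambda_k=e^\zeta,\qquad\lambda_i=(2-\zeta)(1+\mathbf 1\{x_k\ge1\})\quad(i\in S).
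$$

Let $\mathcal A_0=\{X_k=0,X_S=0\}$ and $\mathcal A_1=\{X_k=1,X_S=0\}$. The ratio $\mathbb P(\mathcal A_1\mid\zeta)/\mathbb P(\mathcal A_0\mid\zeta)$ is proportional to $e^{d\zeta}$. Put $\tau=e^{-d/2}$, and choose the law of $\zeta$ so that the odds of $\zeta=1$ given $\mathcal A_0$ equal $\tau$. Given $\mathcal A_1$, they then equal $\tau^{-1}$.

Let $Y$ be independent of $\zeta$, with $\mathbb P(Y=m)=(1-\tau)\tau^m$ for $m\ge0$. Set $T=1+Y$ if $\zeta=1$, and $T=-Y$ otherwise. Let $W\sim\mathrm{Unif}[0,1]$ and $T'$ be further independent hidden variables, with

$$
\mathbb P(T'=t)=\pi_0\tau^{|t|}\quad(t\in\mathbb Z),\qquad\pi_0=\frac{1-\tau}{1+\tau}\ge\frac15 .
$$

Substituting the two odds shows that $T$ has the law of $T'$ given $\mathcal A_0$, and the law of $T'+1$ given $\mathcal A_1$.

**Step 2: the two models.** Let $J=\lceil1/\beta\rceil$, and let $[t]$ denote $t$ clipped to $[-J,J]$. In model 0,

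$$
\lambda_j=\begin{cases}6+W+2\beta[T],&x_S=0,\\1,&x_S\ne0.\end{cases}
$$

Model 1 differs from model 0 at only two configurations:

$$
\lambda_j=6+W+2\beta[T']\ \text{ on }\mathcal A_0,\qquad\lambda_j=6+\widetilde W+2\beta([T']+1)\ \text{ on }\mathcal A_1 .
$$

Step 3 defines $\widetilde W\in[0,1]$ as a function of $(W,T')$, with $|\widetilde W-W|\le\beta/2$.

All rates lie in $[1,13]$. Both models contain the edges $k\to i$ and $i\to j$ for $i\in S$, with witness $0$ and margin $1$. Only model 1 contains $k\to j$, which has witness $0$ and margin $\beta$. By Step 1, the two observed laws differ only in the conditional law of $X_j$ given $\mathcal A_1$.

**Step 3: matching moments.** Let $\Delta$ be the law of $6+W+2\beta[T'+1]$ minus the law of $6+W+2\beta([T']+1)$. These variables agree unless $|T'|\ge J$. Thus $\Delta$ is supported in $[2,13]$, has total mass zero, and has total absolute mass at most $4\tau^J\le4e^{-s/2}$.

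Let $\mathcal L_r$ be the shifted Legendre polynomials. They are orthogonal on $[0,1]$ with squared norm $1/(2r+1)$, and are bounded there by one. The standard bound $(2|z|)^r$ for the unshifted polynomial at $|z|\ge1$ gives $|\mathcal L_r|\le26^r$ on $[-6,7]$. With $L=\lfloor s/20\rfloor$ and $t_0=6+2\beta$, define

$$
\phi(w)=\frac1{\pi_0}\sum_{r<L}(2r+1)\mathcal L_r(w)\int\mathcal L_r(t-t_0)\,\Delta(dt).
$$

Then $\int_0^1\phi=0$. For $s$ above an absolute constant,

$$
\sup_{[0,1]}|\phi|\le20e^{-s/2}L^226^L\le20e^{-s/4}\le\frac1{2s}\le\frac\beta2 .
$$

So $1+\phi$ is a positive density on $[0,1]$. Let $\Phi$ be its distribution function. Set $\widetilde W=\Phi^{-1}(W)$ if $T'=0$, and $\widetilde W=W$ otherwise. Since $|\Phi(w)-w|\le\beta/2$, we have $|\widetilde W-W|\le\beta/2$.

Replacing $W$ by $\widetilde W$ adds the signed density $\pi_0\phi(t-t_0)$ on $[t_0,t_0+1]$ to the law of the rate. By orthogonality, this density has the same moments as $\Delta$ up to order $L-1$. Given $\mathcal A_1$, the laws of $\lambda_j$ in the two models therefore share those moments.

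The identity $\partial_\lambda\mathrm{Poi}(m;\lambda)=\mathrm{Poi}(m-1;\lambda)-\mathrm{Poi}(m;\lambda)$, with $\mathrm{Poi}(-1;\lambda)=0$, shows that the $L$th derivative of $\mathrm{Poi}(\cdot\,;\lambda)$ has $\ell_1$ norm at most $2^L$. In a Taylor expansion on $[0,13]$, the terms of degree below $L$ cancel between the models. The total variation distance between the two block laws is thus at most

$$
\varepsilon:=26^L/L!\le s^{-c's}\le\tfrac12
$$

for an absolute constant $c'>0$ and all large $s$.

**Step 4: many blocks.** Form $b=\lfloor p/(d+1)\rfloor$ independent blocks, and make the remaining nodes isolated $\mathrm{Poisson}(1)$ variables. Assign model 0 or model 1 to each block by independent fair coins. Every assignment belongs to $\mathcal P(p,d,\beta)$, and different assignments have different graphs.

The total variation distance between the $n$-sample laws of one block is at most $1-(1-\varepsilon)^n$. The posterior factorizes over blocks, so the average success probability of any estimator is at most

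$$
\{1-(1-\varepsilon)^n/2\}^b\le\exp\{-b(1-\varepsilon)^n/2\}.
$$

Success probability $1-\alpha$ therefore requires $b(1-\varepsilon)^n\le4\alpha$. Since $1-\varepsilon\ge e^{-2\varepsilon}$,

$$
n\ge\frac1{2\varepsilon}\log\frac b{4\alpha}.
$$

Finally, $p\le4db$ and $b/(4\alpha)\ge2$ imply $\log(p/\alpha)\le5d\log\{b/(4\alpha)\}$. Using $d\le s$, we obtain

$$
n\ge\frac{s^{c's}}{10s}\log(p/\alpha)\ge s^{c's/2}\log(p/\alpha)
$$

for $s\ge s_0$. ∎
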